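# Exponential Lower Bounds for Outer Approximation of the Minimum Maximal Flow Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The outer approximation method of Yamamoto and Zenke certifies the minimum maximal flow value by a polytope at whose vertices a gap function is positive. We bound the size of this polytope from below, whatever cuts produce it, on acyclic networks with $m+2$ nodes and $n=\Theta(m^2)$ arcs. For every concave extension of the standard gap function, it needs $2^{n-o(n)}$ vertices, and this is sharp. For an arbitrary concave gap function, it needs $2^{\Omega(m^{1/5})}$ vertices or inequalities. If the conservation equations are eliminated, it needs $2^{\Omega(m\log m)}$ vertices, which is sharp up to the constant in the exponent. The last two bounds hold after the capacities and the function are rescaled by a sufficiently large factor. A polynomial factor suffices for polynomially conditioned functions.

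**Keywords:** Network flow, minimum maximal flow, D.C. optimization, outer approximation, nested polytopes, lower bound.

## 1. Introduction

Consider a network with $m+2$ nodes, $n$ arcs, source $s$, sink $t$ and capacity vector $c$. Let $A$ be the incidence matrix of the $m$ inner nodes, and let $dx$ be the net flow out of $s$. Put
$$X=\{x\in\mathbb R^n\mid Ax=0,\ 0\le x\le c\},\qquad X(\eta)=\{x\in X\mid dx\le\eta\}.$$

**Definition 1.1 (minimum maximal flow problem)** *A flow $x\in X$ is maximal if no other $y\in X$ satisfies $y\ge x$. Problem $(mmF)$ is to minimize $dx$ over the set $X_M$ of maximal flows. Its optimal value is denoted by* opt.

Let $e$ be the row vector of ones. The *standard gap function*
$$g(x)=\max\{ey\mid y\in X,\ y\ge x\}-ex$$
vanishes on $X_M$ and is positive on the rest of $X$. Yamamoto-Zenke [12] extended it from its domain $\operatorname{dom}g$, where it is finite, to a concave function $\bar g$ on $\mathbb R^n$. They then proved finite termination of an outer approximation method (OA method) with local search. Unless $\mathrm{opt}=0$ or $X_M$ is a single point, the method stops with a polytope that contains $X(\mathrm{opt}-1)$ and has $\bar g>0$ at every vertex.

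We ask how much can be gained by better cuts, a better extension, a different gap function, or the reduction to $n-m$ variables suggested in Section 5 of [12].

**Definition 1.2 (gap function and certificate)** *A gap function is a concave function $\varphi:\mathbb R^n\to\mathbb R$ that vanishes on $X_M$ and is positive on $X\setminus X_M$. It is an extension of $g$ if $\varphi=g$ on $\operatorname{dom}g$. It is $\kappa$-conditioned if $\varphi\ge g$ on $X$ and $\varphi$ is $\kappa$-Lipschitz in the $\ell_1$ norm.*

*For $\delta>0$, a $\delta$-certificate for $\varphi$ is a polytope $P\supseteq X(\mathrm{opt}-\delta)$ such that $\varphi$ is positive at its vertices, and hence on all of $P$.*

The function $\bar g$ is $(n+1)$-conditioned. The definition covers every D.C. formulation $X_M=X\setminus\operatorname{int}C$ with $C$ closed and convex: take one minus the gauge of $C$.

The parameter $\delta$ only fixes the unit of flow. If we multiply the capacities by an integer $1/\delta$ and replace $\varphi(x)$ by $\varphi(\delta x)/\delta$, then $\delta$-certificates become 1-certificates. This rescaling preserves both $\kappa$ and the property of extending $g$.

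We construct acyclic networks without parallel arcs, with $n=\Theta(m^2)$ and polynomially bounded capacities, on which the following statements hold. Here $N$ is the number of vertices of a $\delta$-certificate $P$.

1. For every extension of $g$ and $\delta\le1/(20n)$, we have $N\ge2^{n-o(n)}$ (Theorem 3.2). The polytopes of [12] have at most $2^{n+o(n)}$ vertices on these networks.
2. For every gap function and all sufficiently small $\delta$, if $P$ is defined by $K$ linear inequalities, then $(\log N)(\log K)^4=\Omega(m)$. If $P\subseteq\mathbb R^n_+$, as in [12], then $N\ge2^{\Omega(m)}$ regardless of $K$ (Theorem 4.4).
3. For every gap function and all sufficiently small $\delta$, if $P\subseteq\ker A$, then $N\ge2^{\Omega(m\log m)}$ (Theorem 5.2). A suitable gap function attains $2^{O(m\log m)}$ (Theorem 5.3).

In statements 2 and 3, the threshold for $\delta$ depends on $\varphi$. One threshold, inverse polynomial in $m$ and $\kappa$, works for all $\kappa$-conditioned functions.

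Problem $(mmF)$ is due to Shi-Yamamoto [10]. Further algorithms appear in Gotoh-Thoai-Yamamoto [5], Shigeno-Takahashi-Yamamoto [11], Muu-Shi [8] and Lu-Mizuno-Shi [7]. We know of no earlier lower bound on its certificates. Our bounds do not follow from its $\mathcal{NP}$-hardness, since they are unconditional and $\varphi$ need not be efficiently computable. Moreover, an acyclic instance can be solved by $2^m$ linear programs, one for each cut to be saturated, whereas statement 1 gives $2^{(1/4-o(1))m^2}$.

The closest earlier results are geometric. Bremner [2] showed that incremental convex hull algorithms can have large intermediate polytopes for every insertion order. Figiel-Lindenstrauss-Milman [3] proved $(\log N)(\log K)=\Omega(n)$ for centrally symmetric $n$-polytopes, and Barvinok [1] bounded the number of vertices of a polytope lying between an intersection of slabs and a ball. A certificate need not be symmetric, and the convex set $\{\varphi>0\}$ enclosing it is chosen by the designer of the algorithm. We use two known ideas: counting the vertices of a section, as in the study of nested polytopes by Gillis-Glineur [4], and exhibiting many points that must be cut off, as in Kaibel-Weltge [6].

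**Assumption 1.3** *The network is acyclic, has no parallel arcs, and contains an $s$-$t$ path. No arc enters $s$ or leaves $t$. The capacities are positive integers.*

Under this assumption, a flow is maximal exactly when its saturated arcs meet every $s$-$t$ path.

Section 2 collects three lemmas. Sections 3, 4 and 5 prove the three statements in order, and Section 6 lists open questions.

We write $x_h$ or $x(h)$ for the flow on arc $h$, and $x(B)$ for the sum over a set $B$ of arcs. An arc is *free* if $0<x_h<c_h$. The incidence vector of a path $R$ is $\chi_R$. Throughout, $k\ge8$ is even, indices range over $\{1,\dots,k\}$, and $\bar I$ is the complement of an index set $I$. Each of our networks has *middle arcs* $(u_i,w_j)$ of capacity one, which we identify with matrix positions $(i,j)$. Line sums are row and column sums. Logarithms are to base 2.

## 2. Preliminary Lemmas

**Lemma 2.1** *If a polytope $P$ has $N$ vertices and $S$ is defined by $j$ linear equations, then $P\cap S$ has at most $N^{j+1}$ vertices.*

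**Proof:** The section is a linear image of the polytope $\{\theta\in\mathbb R^N_+\mid\sum_v\theta_v=1,\ \sum_v\theta_vv\in S\}$, where $v$ runs over the vertices of $P$. A vertex of this polytope is determined by its support, which is nonempty and has at most $j+1$ elements. □

The next lemma contains all that we use about an arbitrary gap function.

**Lemma 2.2** *Let $\varphi$ be a gap function. Let $y$ be a maximal flow that is positive on every arc, and let $F$ be its set of saturated arcs.*

*(i) If $Av=0$ and $v=c$ on $F$, then $\varphi(v)\le0$.*

*(ii) Suppose that some $s$-$t$ path meets $F$ only in $h$. Then there is a row vector $\alpha\ge0$ supported on $F$, with $\alpha_h=1$, such that $\alpha(c-v)>0$ whenever $Av=0$ and $\varphi(v)>0$. If $\varphi$ is $\kappa$-conditioned, we can also require $\alpha c\le\kappa\,ec$.*

**Proof:** Let $-\lambda$ be a supergradient of $\varphi$ at $y$, so that $\varphi(v)\le\lambda(y-v)$ for all $v$. Since $\varphi\ge0$ on $X$, the flow $y$ maximizes $\lambda x$ over $X$. By complementary slackness, $\lambda=\pi A+\alpha$ with $\alpha\ge0$ supported on $F$. Thus $\varphi(v)\le\alpha(c-v)$ on $\ker A$, which proves (i).

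Let $R$ be the path in (ii). For small $\epsilon>0$, the flow $y-\epsilon\chi_R$ is feasible and not maximal, so $\epsilon\alpha_h\ge\varphi(y-\epsilon\chi_R)>0$. In the conditioned case this value of $\varphi$ is at least $\epsilon$, so $\alpha_h\ge1$, and also $\alpha c=\lambda y\le\kappa\,ec$. Now divide $\alpha$ by $\alpha_h$. □

Let $\mathcal Y(\rho)$ be the set of $k\times k$ zero-one matrices with all line sums $\rho$. Sharper counts than the following are known; see Ordentlich-Roth [9].

**Lemma 2.3** *(i) We have $|\mathcal Y(k/2+1)|\ge2^{k^2}/(k+1)^{3k}$. In a matrix of this set, every entry equal to one lies in an all-ones $2\times2$ submatrix.*

*(ii) Let $k/2\le\rho<k$ and $|I|,|J|\in\{1,2\}$. Some real matrix with all line sums $\rho$ equals one on $I\times J$ and has all other entries in $(0,1)$. If $\rho=k/2+1$ and $|I|=|J|=1$, one prescribed entry of $\bar I\times\bar J$ can instead be made zero.*

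**Proof:** The proof is given in the Appendix. □

## 3. Lower Bound for Extensions of the Gap Function

### 3.1. Network and affine pieces

Put $\rho=k/2+1$ and $W=k\rho$. Network $\mathcal N_1$ has nodes $s,t,o,p,u_i,w_j$ and the following arcs.

| arcs | capacity |
|---|---|
| $(s,o)$ | $W$ |
| $(o,t),\ (o,p),\ (s,p)$ | $W+1$ |
| $a_i=(p,u_i),\ b_j=(w_j,t)$ | $\rho$ |
| all middle arcs | $1$ |

Thus $m=2k+2$ and $n=k^2+2k+4$. Arc $(o,t)$ is never saturated, so every maximal flow saturates $(s,o)$.

For $Y\in\mathcal Y(\rho)$, let $x^Y$ be the flow that sends $W$ units along $s,o,p$, equals $Y$ on the middle arcs, and vanishes on $(s,p)$ and $(o,t)$. It is maximal, and so $\mathrm{opt}=W$.

For $|I|,|J|\in\{1,2\}$, define
$$f_{I,J}(x)=2W-x(o,p)-ex+4\big[\rho(2k-|I|-|J|)+|I||J|-x(\bar I\times\bar J)\big].$$
For $|I|=|J|=1$ and $h\in\bar I\times\bar J$, also define $f^h_{I,J}(x)=f_{I,J}(x)+4x_h$. We call all these functions *pieces*.

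**Lemma 3.1** *Every extension $\varphi$ of $g$ satisfies $\varphi\le f$ on $\mathbb R^n$ for every piece $f$.*

**Proof:** We treat $f=f^h_{I,J}$. For $f_{I,J}$, omit all references to $h$. Put
$$F=\{(s,o)\}\cup\{a_i\mid i\notin I\}\cup\{b_j\mid j\notin J\}\cup(I\times J),\qquad B=\{(o,p)\}\cup\big((\bar I\times\bar J)\setminus\{h\}\big).$$
By conservation, every $y\in X$ satisfies
$$ey=2y(s,o)-y(o,p)+4\Big[\sum_{i\notin I}y(a_i)+\sum_{j\notin J}y(b_j)+y(I\times J)-y(\bar I\times\bar J)\Big].$$
Hence $y\ge x$ implies $e(y-x)\le f(x)$, with equality if
$$y=c\text{ on }F,\qquad y=x\text{ on }B,\qquad y_h=0.\tag{3.1}$$

Take the matrix of Lemma 2.3 (ii) and a positive entry $(i',j')\in\bar I\times\bar J$. Add a small $\epsilon>0$ to that entry. Subtract $\epsilon/|I|$ from each entry of $I\times\{j'\}$, and $\epsilon/|J|$ from each entry of $\{i'\}\times J$. Complete the result to a flow $y^0$ with $y^0(s,o)=W$ and $y^0(s,p)=1$. It saturates $F$, vanishes on $h$, and is free elsewhere.

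Let $x^0$ equal $y^0$ on $B$ and be one less than $y^0$ on every other arc. The arcs outside $F\cup B\cup\{h\}$ are free, and they connect every node to $s$ or $t$ when directions are ignored. They can therefore compensate any small change on $B$. So for every $x$ near $x^0$, some flow $y\ge x$ satisfies (3.1). Thus $\varphi=g=f$ near $x^0$, and concavity gives $\varphi\le f$ everywhere. □

### 3.2. Number of vertices

**Theorem 3.2** *On $\mathcal N_1$, let $\varphi$ be any extension of $g$ and let $\delta\le1/(20k^2)$. Every $\delta$-certificate for $\varphi$ has at least*
$$2^{k^2}/(k+1)^{3k}=2^{\,n-O(\sqrt n\log n)}$$
*vertices.*

**Proof:** Fix $Y\in\mathcal Y(\rho)$. If $Y_{ij}=1$, choose an all-ones submatrix $\{i,i'\}\times\{j,j'\}$. We have the identity
$$4(1-x_{ij})=\big(f_{\{i,i'\},\{j,j'\}}-f_{\{i,i'\},\{j'\}}-f_{\{i'\},\{j,j'\}}+f_{\{i'\},\{j'\}}\big)(x).$$
If $Y_{ij}=0$, choose $i'\ne i$ and $j'\ne j$ with $Y_{i'j'}=1$. Then
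$$4x_{ij}=\big(f^{(i,j)}_{\{i'\},\{j'\}}-f_{\{i'\},\{j'\}}\big)(x).$$

Let $\Phi$ be the sum of the at most $4k^2$ pieces in these identities, counted with multiplicity and all taken with sign $+$. Each of them vanishes at $x^Y$ by (3.1), and is at most $10W$ at the origin. The certificate contains $(1-\delta/W)x^Y$, so it has a vertex $v$ with $\Phi(v)\le40k^2\delta\le2$.

All pieces are nonnegative at $v$ by Lemma 3.1. Hence
$$\sum_{i,j}|v_{ij}-Y_{ij}|\le\Phi(v)/4\le1/2.$$
Distinct matrices in $\mathcal Y(\rho)$ differ in at least two entries, so they give distinct vertices. Lemma 2.3 (i) completes the proof. □

After rescaling, this is a bound on 1-certificates for a network with capacities $O(n^2)$.

**Remark 3.3** *The bound is sharp. A polytope in [12] is defined by some of the bounds $0\le x\le c$ and by at most $m+2$ other hyperplanes. A vertex is specified by a subset of those hyperplanes, a set of at most $m+2$ coordinates, and a value $0$ or $c_h$ for each remaining coordinate. So there are at most $2^n(2n+2)^{m+2}$ vertices, which is $2^{n+O(\sqrt n\log n)}$ on $\mathcal N_1$.*

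**Remark 3.4** *The proof uses only that $\varphi\ge0$ at the vertices. By taking a convex hull, the same bound holds for the total number of vertices in any cover of $X(\mathrm{opt}-\delta)$ by polytopes on which $\varphi\ge0$. Subdivision therefore does not avoid it.*

## 4. Lower Bound for Arbitrary Gap Functions

The next network has two families of maximal flows. One forces a section of the certificate nearly to respect the capacities of the middle arcs. The other is exponentially large. It forces a certificate with few inequalities to have many that involve essentially only a few nodes. Together these restrictions give the section many vertices.

### 4.1. Network and two families of maximal flows

Put $W=2k^3+3k^2/4$. Network $\mathcal N_2$ has nodes $s,t,o,o',p,q,u_i,z_i,w_i$ and the following arcs.

| arcs | capacity |
|---|---|
| $(s,o),\ (o',t)$ | $W$ |
| $a_i=(p,u_i),\ b_i=(w_i,q)$ | $k$ |
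| selector arcs $(o,z_i),\ (z_i,o')$ | $2k^2$ |
| middle arcs with $i\ne j$ | $1$ |
| $(s,p),\ (o,p),\ (q,t),\ (q,o')$ | $W$ |
| $(u_i,z_i),\ (z_i,w_i),\ (u_i,o'),\ (o,w_i)$ | $W$ |

Here $m=3k+4$, and there are $8k+6$ arcs besides the middle arcs. The arcs in the last two rows carry at most $k^2$ and are never saturated.

Write $\mu_i=x(u_i,o')$ and $\nu_i=x(o,w_i)$. Let $\mathrm{row}_i$ and $\mathrm{col}_i$ be the line sums of $x$ on the middle arcs.

For an index set $I$, let $F_I$ consist of all $a_i$ and $b_i$, the arcs $(z_i,o')$ with $i\in I$, and the arcs $(o,z_i)$ with $i\notin I$. It meets every $s$-$t$ path. Put
$$S_I=\{x\mid Ax=0,\ x=c\text{ on }F_I\}.$$
The middle flows, the $\mu_i$ and $\nu_i$, and $x(o,p)$ and $x(q,o')$ are independent coordinates on $S_I$. The other flows are determined by
$$\begin{gathered}x(u_i,z_i)=k-\mathrm{row}_i-\mu_i,\qquad x(z_i,w_i)=k-\mathrm{col}_i-\nu_i,\\ x(o,z_i)-x(z_i,o')=\mathrm{row}_i-\mathrm{col}_i+\mu_i-\nu_i,\\ x(s,p)=k^2-x(o,p),\qquad x(q,t)=k^2-x(q,o'),\\ x(s,o)=dx-x(s,p),\qquad x(o',t)=dx-x(q,t),\end{gathered}\tag{4.1}$$
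where $dx=k^2+\sum_i(x(o,z_i)+\nu_i)$. Consequently, on $S_I$,
$$dx=W+\frac{k^2}4+x(I\times\bar I)-x(\bar I\times I)+\sum_{i\in I}\mu_i+\sum_{i\notin I}\nu_i.\tag{4.2}$$

A *bound* is one of the $2n$ inequalities $0\le x_h\le c_h$. For $|I|=k/2$, we call the following bounds *critical*:

- the lower bounds on $I\times\bar I$ and the upper bounds on $\bar I\times I$;
- the bounds $\mu_i\ge0$ for $i\in I$ and $\nu_i\ge0$ for $i\notin I$.

By (4.2), $dx-W$ is the sum of their slacks.

Let $x^I\in S_I$ have all critical slacks zero and all remaining independent coordinates equal to $1/2$. By (4.1), the arcs $(u_i,z_i)$ and $(z_i,w_i)$ carry at least $k/4$. The selector arcs outside $F_I$ carry $2k^2-(k+1)/2$, and $(s,o)$ and $(o',t)$ carry $W-k^2+1/2$. Thus $x^I$ is a maximal flow of value $W$. Its tight bounds are the critical bounds and the upper bounds on $F_I$. Every other bound has slack at least $1/2$.

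Fix a gap function $\varphi$ and a $\delta$-certificate $P$ for it.

**Lemma 4.1** *We have $\mathrm{opt}=W$, and $P\cap S_I=\emptyset$ whenever $|I|=k/2$.*

**Proof:** A flow saturating $(s,o)$ or $(o',t)$ has value at least $W$. Suppose that a maximal flow saturates neither. The paths $(s,p,u_i,o',t)$, $(s,o,w_i,q,t)$ and $(s,o,z_i,o',t)$ show that it lies in some $S_I$. By (4.2), its value is at least $W+k^2/4-|I||\bar I|\ge W$.

For $|I|=k/2$, slightly increase all critical slacks of $x^I$. This gives a positive maximal flow with saturated set $F_I$, and Lemma 2.2 (i) applies. □

**Lemma 4.2** *There is $\Gamma\ge1$, independent of $P$ and $\delta$, with the following property. Suppose that $v\in P\cap\ker A$ equals $k$ on all $a_i,b_i$, and equals $W-\delta$ on $(s,o)$ and $(o',t)$. Then $v_h\le1+\Gamma\delta$ for every middle arc $h$. If $\varphi$ is $\kappa$-conditioned, we can take $\Gamma\le\kappa\,ec$.*

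**Proof:** Let $h=(i,j)$. Put flow 1 on $h$ and $1/2$ on the other middle arcs. Put $k-1$ on $a_i$ and $b_j$, and $k$ on the other $a_l,b_l$. Put 1 on $(s,p)$, on $(q,t)$, and on all $(u_l,z_l)$ and $(z_l,w_l)$.

Conservation gives $k^2-2$ on $(o,p)$ and $(q,o')$. It also gives positive $\mu_l$ and $\nu_l$ with $\sum\mu_l=\sum\nu_l=\Sigma<k^2$. Put $(W-k^2+2-\Sigma)/k\in(0,2k^2)$ on every selector arc.

The result is a positive flow. Its saturated arcs are $(s,o)$, $(o',t)$, $h$, the $a_l$ with $l\ne i$, and the $b_l$ with $l\ne j$. Since $i\ne j$, the only $s$-$t$ path avoiding all of these except $h$ is $(s,p,u_i,w_j,q,t)$. So the flow is maximal, and Lemma 2.2 (ii) gives a vector $\alpha^h$ with
$$0<\alpha^h(c-v)\le1-v_h+\delta\,\alpha^hc.$$
Take $\Gamma=\max_h\alpha^hc$. □

### 4.2. Local inequalities

Assume from now on that $\delta\le1/(\Gamma k^9)$. Let $P$ be defined by $K$ affine inequalities $\ell(x)\ge0$, and put $L=\log((k+1)K)$.

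Each $\ell$ is nonnegative on $X(W-\delta)$. By Farkas' lemma, we can fix a representation
$$\ell(x)=\omega_0+\omega_d(W-\delta-dx)+\sum_h\big(\omega_h^-x_h+\omega_h^+(c_h-x_h)\big)\qquad(x\in\ker A)\tag{4.3}$$
with nonnegative coefficients. We call $\omega_h^-$ and $\omega_h^+$ the *weights* of the lower and upper bounds of $h$.

**Lemma 4.3** *There is a set $O$ of more than $k^2/16$ middle arcs with the following property. For each $h\in O$, there are an index set $U_h$ with $|U_h|\le L$ and a positive multiple $\ell_h$ of a defining function $\ell$, whose bounds split into four classes:*

*(a) the upper bounds of all $a_i,b_i$ and of some selector arcs with index in $U_h$;*

*(b) some bounds of middle arcs in $U_h\times U_h$, of total weight at most $5L^2/2$, which include the lower bound of $h$ with weight one and exclude its upper bound;*

*(c) some bounds $\mu_i\ge0$ and $\nu_i\ge0$, of total weight at most $8L^2/k$;*

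*(d) the remaining bounds, each of weight at most $k^2\delta$.*

*Moreover, $\omega_0\le k^2\delta$.*

**Proof:** We start with $O=\emptyset$ and show how to add an arc as long as $|O|\le k^2/16$. For $|I|=k/2$, obtain $\tilde x^I\in S_I$ from $x^I$ by changing the critical slacks to

- $-\delta$ for the lower bounds on $(I\times\bar I)\setminus O$;
- $\delta/4$ for the other critical bounds of middle arcs;
- $k\delta/16$ for the remaining $k$ critical bounds.

Then
$$d\tilde x^I-W\le\delta k^2\Big(-\frac3{16}+\frac5{64}+\frac1{16}\Big)\le-\delta.$$
By (4.1), no coordinate moves by more than $k^2\delta$. So every bound that is not tight at $x^I$ has slack at least $1/4$ at $\tilde x^I$.

By Lemma 4.1, no $\tilde x^I$ lies in $P$. Hence a single $\ell$ is negative at $\tilde x^I$ for all $I$ in a family $\mathcal I$ of size at least $\binom k{k/2}/K\ge2^{k-L}$. Let $U$ be the set of indices belonging to all members of $\mathcal I$ or to none. Then $|\mathcal I|\le2^{k-|U|}$, so $|U|\le L$.

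For $I\in\mathcal I$, let $\Lambda_I$ be the total weight of the bounds violated by $\tilde x^I$. The negative terms of (4.3) at $\tilde x^I$ sum to $-\delta\Lambda_I$. So the other terms sum to less than $\delta\Lambda_I$. It follows that $\Lambda_I>0$ and that

- the other critical bounds of middle arcs have total weight at most $4\Lambda_I$;
- the critical bounds on $\mu$ and $\nu$ have total weight at most $16\Lambda_I/k$;
- $\omega_0$ and the weight of each bound not tight at $x^I$ are at most $4\delta\Lambda_I$.

Choose a middle arc $h\notin O$ with the largest $\omega_h^-$, and scale $\ell$ so that $\omega_h^-=1$. Then $\Lambda_I\le k^2/4$ for all $I\in\mathcal I$. Let class (d) consist of the bounds that fail to be tight at some $x^I$ with $I\in\mathcal I$. Their weights, and $\omega_0$, are at most $k^2\delta$.

The other bounds are tight at every such $x^I$, so they have the forms (a), (b) and (c) with $U_h=U$. The lower bound of $h$ is among them, because $1>k^2\delta$. Its upper bound therefore is not.

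At most $L^2/4$ arcs of $I\times\bar I$ lie in $U\times U$. Hence $\Lambda_I\le L^2/4+k^4\delta/4\le L^2/2$, which gives the totals in (b) and (c). □

### 4.3. Number of vertices and inequalities

**Theorem 4.4** *On $\mathcal N_2$, let $\varphi$ be any gap function and let $\delta\le1/(\Gamma k^9)$, with $\Gamma$ as in Lemma 4.2. Let $P$ be a $\delta$-certificate for $\varphi$ that has $N$ vertices and is defined by $K$ linear inequalities.*

*(i) If $P\subseteq\mathbb R^n_+$, then $\log N\ge k(k-1)/(8k+7)$.*

*(ii) In every case, $(\log N)(\log K)^4\ge k/10^6$.*

**Proof:** Given an index $i^*$, we extend each vector $y$ on the middle arcs to a vector $\psi(y)\in\ker A$. Saturate all $a_i,b_i$ and all selector arcs with index other than $i^*$. Put zero on $(s,p)$, on $(q,t)$, and on all $(u_i,z_i)$ and $(z_i,w_i)$. Put $3k^2/4-\delta+\sum_hy_h$ on both selector arcs with index $i^*$.

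Conservation gives $\mu_i=k-\mathrm{row}_i$ and $\nu_i=k-\mathrm{col}_i$. It gives $k^2$ on $(o,p)$ and $(q,o')$, and $W-\delta$ on $(s,o)$ and $(o',t)$. If $0\le y\le1$, then $\psi(y)\in X(W-\delta)\subseteq P$. In particular $N>k$.

The image $S$ of the affine map $\psi$ is defined by $8k+6$ equations. For $v\in P\cap S$ and a middle arc $h$, write $r_h=1-v_h$. Lemma 4.2 gives
$$r_h\ge-\Gamma\delta.\tag{4.4}$$

(i) For a zero-one vector $y$, take a vertex $v$ of $P\cap S$ minimizing $\sum_{y_h=0}v_h+\sum_{y_h=1}r_h$. The minimum is at most zero, and each term is at least $-\Gamma\delta$. So $|v_h-y_h|\le k^2\Gamma\delta<1/2$ for every middle arc $h$. These $2^{k(k-1)}$ vertices are distinct, and Lemma 2.1 gives (i).

(ii) Since $P$ is bounded, $K>n\ge k+1$, and so $L\le2\log K$. It suffices to prove $L^4\log N\ge k/50000$. We may assume $L\le k/2$.

(choice of arcs) By averaging, we can choose $i^*$ outside $U_h$ for at least half of the arcs $h\in O$. Join two of these arcs $h,h'$ if $h'\in U_h\times U_h$ or $h\in U_{h'}\times U_{h'}$. The resulting graph has average degree at most $2(L^2-1)$. By Turán's theorem it has an independent set $H$ with
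$$|H|\ge\frac{k^2}{64L^2}.$$

(choice of section) For $G\subseteq H$, let $y^G$ be zero on $G$ and one on the other middle arcs. At least $2^{|H|-1}$ sets $G$ have $|G|\ge|H|/2$, and the vector of line sums of $y^G$ takes at most $k^{2k}$ values. So there is a family $\mathcal G$ of at least $2^{|H|-1}k^{-2k}$ such sets with common line sums.

Let $S'$ be the part of $S$ with these line sums. It is defined by $10k+6$ equations. For each $G\in\mathcal G$, every point of $S'$ agrees with $\psi(y^G)$ outside the middle arcs and satisfies $\sum_hr_h=|G|$.

(vertices of the section) Fix $G\in\mathcal G$, and take a vertex $v$ of $P\cap S'$ minimizing $\sum_{h\notin G}r_h$. The minimum is at most zero. By (4.4),
$$|r_h|<\tfrac12\quad(h\notin G),\qquad\sum_{h\in G}r_h\ge|G|,\qquad-\tfrac12\le r_h\le k^2\quad\text{for all middle arcs }h.$$

For $h\in G$, we evaluate $\ell_h(v)\ge0$ using (4.3) and Lemma 4.3.

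- The term with $\omega_d$ vanishes. So do the terms of class (a), since $i^*\notin U_h$.
- In class (b), the lower bound of $h$ contributes $1-r_h$. Every other slack is at most 2, because independence places the upper bounds of this class on arcs outside $G$.
- The slacks in class (c) are at most $k$.
- Every slack is at most $W$. So class (d) and $\omega_0$ contribute at most $(2n+1)Wk^2\delta\le12k^7\delta\le1$.

Thus $0\le1-r_h+5L^2+8L^2+1$, and so $r_h\le14L^2$.

(counting) The set $G_v=\{h\mid r_h\ge1/2\}$ depends only on $v$ and is contained in $G$. Since $|G|\le|G|/2+14L^2|G_v|$, we have
$$|G_v|\ge\frac{|H|}{56L^2}\ge\frac{k^2}{3584L^4}.$$
A vertex $v$ is chosen for at most $2^{|H|-|G_v|}$ sets $G$. Lemma 2.1 therefore gives
$$N^{10k+7}\ge2^{\,k^2/(3584L^4)-1}\,k^{-2k}.$$
Using $N>k$ and $12k+8\le13k$, we obtain $L^4\log N\ge k/(13\cdot3584)\ge k/50000$. □

In particular, $\max\{N,K\}\ge2^{\Omega(m^{1/5})}$. If $K$ is polynomial in $m$, then $N\ge2^{\Omega(m/\log^4m)}$.

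## 5. Reduction of the Number of Variables

Eliminating variables by means of $Ax=0$ amounts to requiring $P\subseteq\ker A$.

### 5.1. Lower bound

Let $\rho$ be an integer with $k/2\le\rho<k$, and put $W=2k^2$. Network $\mathcal N_3(\rho)$ has nodes $s,t,o,p,z,z',u_i,w_j$, together with $p_2,\dots,p_k$ and $q_1,\dots,q_{k-1}$. We set $p_1=q_0=p$ and $p_{k+1}=q_k=t$.

| arcs | capacity |
|---|---|
| gates $(s,o),\ (p,z),\ (z',t)$ | $W,\ 1,\ k^2$ |
| first chain: $a_i=(p_i,u_i),\ a_i'=(u_i,p_{i+1})$ | $\rho+1,\ 1$ |
| second chain: $b_j'=(q_{j-1},w_j),\ b_j=(w_j,q_j)$ | $1,\ \rho+1$ |
| all middle arcs | $1$ |
| wide arcs $(s,p),\ (o,p),\ (o,z),\ (o,z'),\ (o,t)$ | $W+1$ |
| wide arcs $(z,p_i)$ for $i\ge2$ and $(q_j,z')$ for $j<k$ | $W+1$ |

Each chain is a $p$-$t$ path. We have $m=4k+2$ and $n=k^2+6k+6\le W$.

Let $Y$ be a matrix with entries in $[0,1]$ and line sums $\rho$. Let $x^Y$ equal $Y$ on the middle arcs, saturate all gates and chain arcs, and vanish on $(s,p)$. Conservation puts $\rho$ on each $(z,p_i)$ and $(q_j,z')$. The flows from $o$ to $p,z,z',t$ are respectively
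$$\rho+3,\qquad(k-1)\rho-1,\qquad k^2-(k-1)\rho,\qquad k^2-\rho-2,$$
all positive. So $x^Y$ is a maximal flow of value $W$, and $\mathrm{opt}=W$ as in Section 3.

Let $Z$ consist of the three gates, $a_1$ and $b_k$. For each chain or middle arc $h\notin Z$, define a set $F_h$ as follows.

- If $h$ is in the first chain, $F_h$ consists of the gates, $b_k$ and $h$.
- If $h$ is in the second chain, $F_h$ consists of the gates, $a_1$ and $h$.
- If $h=(i,j)$, then $F_h=\{(s,o),a_k',b_1',h\}\cup\{a_l\mid l\ne i\}\cup\{b_l\mid l\ne j\}$.

**Lemma 5.1** *Each $F_h$ is the saturated set of a positive maximal flow, and some $s$-$t$ path meets $F_h$ only in $h$.*

**Proof:** In the first two cases, the only $s$-$t$ path avoiding $F_h\setminus\{h\}$ is $(s,p)$ followed by the chain containing $h$. In the third case, such a path must use a middle arc. That arc is preceded by $a_i$ and followed by $b_j$, so it is $h$. Such a path exists, passing through $z$ if $i>1$ and through $z'$ if $j<k$. It remains to construct a positive flow with saturated set $F_h$.

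Start with $x^Y$. Here $Y$ is constant if $h$ is a chain arc, and is given by Lemma 2.3 (ii) with $I\times J=\{h\}$ otherwise. Decrease $(o,p)$ by one, and increase $(s,p)$ and $(o,t)$ by one. All wide arcs are now free.

Next decrease every gate and chain arc outside $F_h$ by a small positive amount. These arcs include one entering and one leaving the set of all nodes $u_i,w_j$. We can therefore keep the total inflow and outflow of that set equal. The free middle arcs connect the set, and the wide arcs connect every other node to $s$ or $t$ when directions are ignored. Small changes on these free arcs restore conservation. □

Given a gap function, let $\alpha^h$ be the vector that Lemma 2.2 (ii) provides for $F_h$, and now put $\Gamma=\max_h\alpha^hc\ge1$. Again $\Gamma\le\kappa\,ec$ for a $\kappa$-conditioned function.

**Theorem 5.2** *On $\mathcal N_3(\rho)$, let $\varphi$ be any gap function and let $\delta\le1/(4k\Gamma^2)$. Let $P\subseteq\ker A$ be a $\delta$-certificate for $\varphi$ with $N$ vertices.*

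*(i) If $\rho=k-1$, then $N\ge(k!)^{1/6}=2^{\Omega(m\log m)}$.*

*(ii) If $\rho=k/2+1$ and $P\subseteq\mathbb R^n_+$, then $N\ge2^{n/6-o(n)}$.*

**Proof:** Put $\epsilon=\delta/W$ and $S=\{v\mid v=(1-\epsilon)c\text{ on }Z\}$. The section $P\cap S$ has at most $N^6$ vertices, and it contains $(1-\epsilon)x^Y$ for every $Y\in\mathcal Y(\rho)$.

Fix $Y$. Add up the functions $\alpha^h(c-v)$ over the chain arcs outside $Z$ and the middle arcs with $Y_h=1$. In case (ii), also add $v_h$ for every middle arc with $Y_h=0$. All terms are nonnegative on $P$, and each is at most $\Gamma\epsilon$ at $(1-\epsilon)x^Y$. Hence at some vertex $v$ of $P\cap S$, every term lies in $[0,\Gamma\delta]$.

Write $r=c-v$. On $Z$ we have $0\le r_h\le\delta$. For a chain arc $h\notin Z$, the inclusion $F_h\subseteq Z\cup\{h\}$ gives $|r_h|\le\Gamma\delta$. For a middle arc with $Y_h=1$, the other arcs of $F_h$ are gates or chain arcs, so $|r_h|\le2\Gamma^2\delta$. All these quantities are at most $1/(2k)$.

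In case (i), suppose that two different matrices give the same $v$. Their zeros are in different positions in some row $i$, so the estimate applies to every entry of that row. Conservation at $u_i$ gives
$$1=r(a_i')-r(a_i)+\sum_jr_{ij}\le\frac{k+2}{2k}<1,$$
a contradiction. Hence $N^6\ge|\mathcal Y(k-1)|=k!$.

In case (ii), rounding the middle coordinates of $v$ recovers $Y$. The bound follows from Lemma 2.3 (i). □

### 5.2. Upper bound

Part (ii) is sharp up to the constant in the exponent, because $X(\mathrm{opt}-\delta)$ is itself a certificate with $2^{O(n)}$ vertices. For part (i), define
$$\hat g(x)=\min_{V'}\sum_{h\text{ leaves }V'}(c_h-x_h),$$
where $V'$ runs over the node sets containing $s$ but not $t$. On $X$, this is the maximum flow value for the capacities $c-x$. So $\hat g$ is a gap function, and $(m+1)\hat g$ is $(m+1)$-conditioned.

**Theorem 5.3** *Suppose that a network satisfying Assumption 1.3 has $\Pi$ paths from $s$ to $t$, so that $\Pi\le2^m$. For every $\delta\in(0,\mathrm{opt}]$, the function $\hat g$ has a $\delta$-certificate with at most $(n+1)\Pi$ vertices. It also has one in $\ker A$ with at most $2\Pi(n+1)^m=2^{O(m\log m)}$ vertices.*

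**Proof:** No vertex of $X(\mathrm{opt}-\delta)$ is maximal. So there is $\theta>0$ such that each vertex $x$ satisfies $c-x\ge\theta\chi_R$ for some $s$-$t$ path $R$. Conversely, $\hat g(v)\ge\theta$ whenever $c-v\ge\theta\chi_R$. The convex hull of the simplices $\{v\mid v\le c-\theta\chi_R,\ ev\ge0\}$ is therefore the first certificate.

For the second, let $Q=\{r\ge0\mid Ar=Ac\}$. It has at most $(n+1)^m$ vertices, and its recession cone is generated by the vectors $\chi_R$. For each vertex $x$ above, we have $c-x-\theta\chi_R\in Q$. Thus $c-x$ is a convex combination of vertices of $Q$ plus a nonnegative combination of paths of total weight at least $\theta$.

Let $\theta'$ be the largest of these total weights. Take the convex hull of the points $c-r-\theta\chi_R$ and $c-r-\theta'\chi_R$, over all vertices $r$ of $Q$ and all paths $R$. It lies in $\ker A$, contains every such $x$, and has $\hat g\ge\theta$ at its vertices. □

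**Remark 5.4** *Network $\mathcal N_2$ has $O(k^2)$ paths. So $\hat g$ has a certificate with polynomially many vertices, and $X(W-\delta)$ is one with polynomially many inequalities. For $\delta$ as in Theorem 4.4, none has both properties.*

*On $\mathcal N_3(k-1)$, the simplex $\{x\mid x\le c-\delta\chi_R,\ ex\ge0\}$ with $R=(s,o,t)$ is a certificate for $\hat g$. For $\delta$ as in Theorem 5.2, eliminating the conservation equations thus raises the required number of vertices from at most $n+1$ to $2^{\Omega(m\log m)}$.*

## 6. Further Works

Three questions remain open. First, we do not know the best exponent in Theorem 4.4 (ii). Second, Theorems 4.4 and 5.2 do not cover a gap function that is chosen after $\delta$ and is arbitrarily badly conditioned, and we do not know whether such a function can help. Third, our bounds concern polytopes in the space of arc flows. Formulations with additional variables, such as the mixed integer program of [7], need a separate analysis.

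## Appendix

### Proof of Lemma 2.3

**Proof:** (i) Consider the $(k/2)\times k$ zero-one matrices with row sums $k/2$. There are $\binom k{k/2}^{k/2}$ of them, and they have at most $(k+1)^k$ different vectors of column sums. By the Cauchy-Schwarz inequality, at least $2^{k^2}/(k+1)^{2k}$ ordered pairs have equal column sums. Stacking the first matrix on the complement of the second maps these pairs injectively into $\mathcal Y(k/2)$.

By König's theorem, the zero positions of each member of $\mathcal Y(k/2)$ contain a permutation. Filling it with ones gives a map to $\mathcal Y(k/2+1)$ that is at most $k!$-to-one. This proves the count.

Given $Y_{ij}=1$, choose $i'\ne i$ with $Y_{i'j}=1$. Two rows with $k/2+1$ ones share at least two columns, which gives the required submatrix.

(ii) Put $\beta=\rho/k$. Let $\xi_i=1$ on $I$ and $\xi_i=-|I|/(k-|I|)$ elsewhere, and define $\zeta$ from $J$ in the same way. Both vectors sum to zero, and $|\xi_i\zeta_j|\le1/3$ outside $I\times J$. So the matrix with entries $\beta+(1-\beta)\xi_i\zeta_j$ has the required properties.

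In the last case, its entries on $\bar I\times\bar J$ have a common value $\gamma\in(0,2/3)$. Let $\xi'$ be 1 at the prescribed row, 0 on $I$, and $-1/(k-2)$ elsewhere. Define $\zeta'$ likewise for the columns. Subtracting $\gamma\xi_i'\zeta_j'$ preserves the line sums and makes the prescribed entry zero. Every other changed entry lies in $(0,7\gamma/6]\subset(0,1)$. □
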